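\documentclass[envcountsect,envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\nx}{\bigcirc}
\newcommand{\wprev}{\mathord{\text{\textcircled{\scriptsize\itshape w}}}}
\newcommand{\sprev}{\mathord{\text{\textcircled{\scriptsize\itshape s}}}}
\newcommand{\sofar}{\mathord{\boxminus}}
\newcommand{\once}{\Diamond^{-}}
\newcommand{\U}{\mathbin{\mathcal U}}
\newcommand{\Si}{\mathbin{\mathcal S}}
\newcommand{\K}{\mathsf K}
\newcommand{\J}{\mathsf J}
\newcommand{\Lo}{\mathsf L}
\newcommand{\CS}{\mathsf{CS}}
\newcommand{\LTLp}{\mathsf{LTL^P}}
\newcommand{\LPLTLp}{\mathsf{LPLTL^P}}
\newcommand{\Sfour}{\mathsf{S4LTL^P}}
\newcommand{\Sfive}{\mathsf{S5LTL^P}}
\newcommand{\Prod}{\mathsf{Prod}}
\newcommand{\Fwd}{\mathsf{Fwd}}
\newcommand{\Bwd}{\mathsf{Bwd}}
\newcommand{\Syn}{\mathsf{Syn}}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\runs}{\mathcal R}
\newcommand{\rk}{\operatorname{rk}}
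\renewcommand{\phi}{\varphi}

\begin{document}

\title{Linear Temporal Justification Logics and the Limits of Realization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In this paper we study which logics of knowledge and linear time have a justification counterpart. A counterpart may use arbitrary operations on terms, but it must be given by finitely many sound axiom schemes, and no justification may be obtained from itself through a temporal axiom. Among the sixteen standard classes of interpreted systems, we show that the future-time logic of a class has such a counterpart if and only if neither no forgetting nor no learning is assumed. With past operators, synchrony alone also rules out a counterpart. We further show that no combination of the thirteen connecting principles of Bucheli and Ghari, with the original constant specifications, realizes the corresponding modal logic.
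\end{abstract}

\section{Introduction}

Logics of knowledge and linear time are usually classified by four assumptions on the underlying systems: \emph{no forgetting} (or perfect recall), \emph{no learning}, \emph{synchrony}, and \emph{unique initial state}. This gives sixteen classes of systems, whose axiomatizations are studied in \cite{HMV04}. For example, synchronous systems with no forgetting are axiomatized by adding $\K_i\nx\phi\to\nx\K_i\phi$ to the axioms for knowledge and for time.

Justification logics replace $\K_i\phi$ by assertions $[t]_i\phi$, where the term $t$ records why agent $i$ knows $\phi$. They are tied to modal logics by \emph{realization theorems}: in every modal theorem the knowledge operators can be replaced by terms so that the result is provable. Artemov proved this for $\mathsf{S4}$ and the Logic of Proofs \cite{Art01}. It has been extended to the modal cube \cite{GK12} and to all Geach logics \cite{Fit16}. In each case it is enough to introduce a few operations on terms for every modal axiom.

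Temporal justification logics \cite{Buc15,BGS17,Gha18,Gha23} were designed by the same recipe. Thus the axiom above becomes a \emph{connecting principle} $[t]_i\nx\phi\to\nx[f(t)]_i\phi$. Ghari \cite{Gha18} considers thirteen principles of this kind. Two of them are explicit forms of the axioms for no forgetting and no learning, and he leaves open how they relate to these two notions. We know of no earlier realization theorem for a temporal justification logic.

We show that the recipe fails for no forgetting and for no learning, and that adding finitely many further principles cannot repair it. Call a justification logic \emph{admissible} if it has finitely many axiom schemes, these are sound for the modal logic, and it never obtains a justification from itself through a temporal axiom (Definition~\ref{def:adm}). The last condition holds whenever the terms produced by an axiom properly contain the terms it uses. Our main result is the following dichotomy (Theorem~\ref{thm:dichotomy}).

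\begin{quote}
\emph{The future-time logic of one of the sixteen classes has an admissible justification counterpart if and only if the class assumes neither no forgetting nor no learning.}
\end{quote}

The negative half holds already for one agent, and also over $\mathsf{S4}$. It applies to logics that are decidable and finitely axiomatized. The reason is that an agent who observes the ticks of a clock and never forgets can count them modulo any number $m$. We prove that finitely many schemes cannot justify this knowledge when $m$ is a large prime.

Failure of realization was known for particular pairs of logics, for instance in the many-valued setting \cite{Pis19}. Our result concerns all admissible choices of operations and axioms at once. The use of large primes is reminiscent of the proof that regular identities are not finitely based \cite{Con71}, and of the inability of temporal logic to count \cite{Wol83}. The additional difficulty here is that axioms may be instantiated by formulas which speak about the very justifications that they produce.

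\section{Language}

Fix $h\geq1$ agents and a set of terms. Formulas are given by
\[
\phi::=P\mid\bot\mid\phi\to\phi\mid\nx\phi\mid\wprev\phi\mid\phi\U\phi\mid\phi\Si\phi\mid[t]_i\phi ,
\]
where $P$ is an atom, $t$ is a term and $1\le i\le h$. The temporal operators are \emph{next}, \emph{weak previous}, \emph{until} and \emph{since}. Besides the Boolean abbreviations we use
\[
\sprev\phi:=\neg\wprev\neg\phi,\quad \Diamond\phi:=\top\U\phi,\quad \once\phi:=\top\Si\phi,
\]
together with $\Box\phi:=\neg\Diamond\neg\phi$ and $\sofar\phi:=\neg\once\neg\phi$. \emph{Modal formulas} have $\K_i$ in place of $[t]_i$. The \emph{future fragment} of either language omits $\wprev$ and $\Si$.

An occurrence of a subformula is \emph{positive} if it lies in the antecedents of an even number of implications, and \emph{negative} otherwise. The \emph{forgetful projection} $\phi^\circ$ results from $\phi$ by replacing every $[t]_i$ by $\K_i$. If $\phi^\circ=\chi$, then $\phi$ is a \emph{realization} of $\chi$. It is \emph{normal} if the negative occurrences of knowledge operators are replaced by distinct variables.

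\section{Axioms}\label{sec:axioms}

\subsection*{Temporal Logic}

Let $\LTLp$ be a sound and complete Hilbert system for linear temporal logic with past over $(\N,<)$; see \cite{LP00,Gha18}. We assume that its axioms are closed under substitution and include the tautologies and the distribution axioms for $\nx,\wprev,\Box,\sofar$. Its rules are modus ponens and necessitation for these four operators. Adding the axioms and rules of $\mathsf{S4}$ or $\mathsf{S5}$ for every $\K_i$ gives $\Sfour$ and $\Sfive$. Every system below has a future fragment, obtained by starting from a complete system for the future operators.

\subsection*{Justification Logic}

The logic $\LPLTLp$ of \cite{Gha18} has terms built from constants and variables by $\cdot$, $+$ and $!$. It extends $\LTLp$ by axioms 1--4 below. For $\mathsf{S5}$ one also needs an operation $?$ and axiom 5.
\begin{enumerate}
\item $[t]_i(\phi\to\psi)\to([s]_i\phi\to[t\cdot s]_i\psi)$ \hfill(\textsf{application})
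\item $[t]_i\phi\to[t+s]_i\phi$, \quad $[s]_i\phi\to[t+s]_i\phi$ \hfill(\textsf{sum})
\item $[t]_i\phi\to\phi$ \hfill(\textsf{reflexivity})
\item $[t]_i\phi\to[!t]_i[t]_i\phi$ \hfill(\textsf{positive introspection})
\item $\neg[t]_i\phi\to[?t]_i\neg[t]_i\phi$ \hfill(\textsf{negative introspection})
\end{enumerate}

A \emph{prefixed axiom} is an axiom preceded by a possibly empty string of operators $\nx,\wprev,\Box,\sofar$ and $[c]_i$, where $c$ ranges over constants. A \emph{constant specification} $\CS$ is a set of prefixed axioms that begin with some $[c]_i$. Its members may be used in derivations like axioms. We call $\CS$ \emph{plain} if the prefixes contain no temporal operators. The constant specifications of \cite{Gha18} are plain, while temporal prefixes were considered in \cite{Buc15,BGS17}.

\subsection*{Connecting Principles}

We divide the thirteen principles of \cite{Gha18}, five of which come from \cite{Buc15}, into two groups. In each principle $f$ stands for a separate new operation. The \emph{box principles} are:
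\begin{enumerate}
\item $\Box[t]_i\phi\to[f(t)]_i\Box\phi$ \hfill(\textsf{generalize})
\item $\sofar[t]_i\phi\to[f(t)]_i\sofar\phi$ \hfill($\sofar$-\textsf{generalize})
\item $[t]_i\Box\phi\to\Box[f(t)]_i\phi$ \hfill($\Box$-\textsf{access})
\item $[t]_i\sofar\phi\to\sofar[f(t)]_i\phi$ \hfill($\sofar$-\textsf{access})
\item $[t]_i\Box\phi\to[f(t)]_i\nx\phi$ \hfill($\nx$-\textsf{access})
\item $[t]_i\sofar\phi\to[f(t)]_i\wprev\phi$ \hfill($\wprev$-\textsf{access})
\end{enumerate}
The \emph{step principles} are:
\begin{enumerate}\setcounter{enumi}{6}
\item $[t]_i\nx\phi\to\nx[f(t)]_i\phi$ \hfill($\nx$-\textsf{right})
\item $\sprev[t]_i\phi\to[f(t)]_i\sprev\phi$ \hfill($\sprev$-\textsf{left})
\item $[t]_i\phi\Si[s]_i\psi\to[f(t,s)]_i([t]_i\phi\Si[s]_i\psi)$ \hfill(\textsf{jnf})
\item $\nx[t]_i\phi\to[f(t)]_i\nx\phi$ \hfill($\nx$-\textsf{left})
\item $[t]_i\wprev\phi\to\wprev[f(t)]_i\phi$ \hfill($\wprev$-\textsf{right})
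\item $[t]_i\sprev\phi\to\sprev[f(t)]_i\phi$ \hfill($\sprev$-\textsf{right})
\item $[t]_i\phi\U[s]_i\psi\to[f(t,s)]_i([t]_i\phi\U[s]_i\psi)$ \hfill(\textsf{jnl})
\end{enumerate}
For a set $Ax$ of these principles, $\LPLTLp(Ax)_\CS$ is $\LPLTLp$ extended by $Ax$ and $\CS$. Likewise $\Sfour(Ax^\circ)$ is $\Sfour$ extended by their forgetful projections.

\subsection*{Admissible Counterparts}

We now describe a general form of justification axioms. Here the set of terms is arbitrary.

\begin{definition}
A \emph{scheme} is a formula $\alpha$ in which letters take the place of terms. Every letter is declared to be an \emph{input} or an \emph{output}, and outputs label positive occurrences only. An \emph{instance} $\alpha\sigma$ is obtained by substituting formulas for the atoms and terms for the letters.

The modal formula $\alpha^\K$ is defined by the translation that commutes with the Boolean and temporal connectives and satisfies, for $\beta=[x]_i\gamma$,
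\[
\beta^\K:=\begin{cases}\K_i\gamma^\K&\text{if $x$ is an output,}\\ \K_i(\gamma^\K\wedge E_\beta)&\text{if $x$ is an input.}\end{cases}
\]
Here $E_\beta$ is a fresh atom. We call $\beta$ an \emph{output} or \emph{input subformula} accordingly.
\end{definition}

The atom $E_\beta$ says that $x$ is evidence for $\gamma$, as in Fitting's semantics \cite{Fit05}. Thus $\alpha^\K$ says that $\alpha$ holds whatever the evidence of the inputs is, provided that the outputs are granted enough evidence. If the inputs occur only negatively, then $\alpha^\K$ and $\alpha^\circ$ are interderivable. One direction is monotonicity, and the other is the substitution of $\top$ for the atoms $E_\beta$.

\begin{definition}\label{def:adm}
Let $\Lo$ be a set of modal formulas. Let $\J$ extend $\LTLp$, or its future fragment, by a set of \emph{justification axioms} and a constant specification. We call $\J$ \emph{admissible for $\Lo$} if every justification axiom can be presented as an instance $\alpha\sigma$ of a scheme so that the following hold.
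\begin{enumerate}
\item Only finitely many schemes $\alpha$ are used. \hfill(finiteness)
\item $\alpha^\K\in\Lo$ for each of them. \hfill(soundness)
\item There is a preorder $\preceq$ on terms such that $x\sigma\preceq z\sigma$ for every justification axiom $\alpha\sigma$, every input $x$ and every output $z$ of $\alpha$. If $\alpha$ contains a temporal operator, then in addition $z\sigma\not\preceq x\sigma$. \hfill(non-circularity)
\end{enumerate}
If moreover $\Lo=\{\phi^\circ\mid{}\vdash_\J\phi\}$, then $\J$ is an \emph{admissible counterpart} of $\Lo$.
\end{definition}

Not every instance of a scheme has to be an axiom. For example, (\textsf{application}) comes from the scheme $[x]_i(P\to P')\to([y]_iP\to[z]_iP')$, with output $z$, by taking the instances with $z\sigma=x\sigma\cdot y\sigma$. In particular, infinitely many operations are allowed, such as the operations indexed by formulas in \cite{Gha18}.

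\begin{remark}
Conditions 1 and 3 exclude trivial counterparts. Without finiteness, we could take a normal realization of every theorem $\chi$ as an axiom, using a new term $f_\chi(x_1,\dots,x_n)$ at the positive occurrences. Without non-circularity, we could take a finite axiomatization of the modal logic and rename $\K_i$ to $[c]_i$, for a single constant $c$.
\end{remark}

\section{Semantics}

A \emph{structure} consists of a set $\runs$ of \emph{runs}, a valuation of the atoms at the \emph{points} $(r,n)\in\runs\times\N$, and a binary relation on points for every operator $\K_i$ or $[t]_i$ under consideration. Such an operator holds of $\phi$ at a point if $\phi$ holds at all related points. Temporal operators are evaluated along the run:
\begin{align*}
(r,n)&\vDash\nx\phi&&\text{iff }(r,n+1)\vDash\phi,\\
(r,n)&\vDash\wprev\phi&&\text{iff }n=0\text{ or }(r,n-1)\vDash\phi,\\
(r,n)&\vDash\phi\U\psi&&\text{iff $\psi$ holds at some $n'\ge n$ and $\phi$ holds throughout $[n,n')$},\\
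(r,n)&\vDash\phi\Si\psi&&\text{iff $\psi$ holds at some $n'\le n$ and $\phi$ holds throughout $(n',n]$}.
\end{align*}
A formula is \emph{valid} in a structure if it holds at all points.

An \emph{interpreted system} is a structure in which every $\K_i$ has an equivalence relation. The class of a point is the \emph{local state} of agent $i$. Following \cite{HMV04}, we consider four conditions, each imposed on all agents.
\begin{itemize}
\item \emph{No forgetting:} the local state at $(r,n)$ determines the sequence of local states of $r$ up to time $n$, with consecutive repetitions omitted.
\item \emph{No learning:} the same holds for the sequence from time $n$ on.
\item \emph{Synchrony:} the local state at $(r,n)$ determines $n$.
\item \emph{Unique initial state:} all points $(r,0)$ have the same local state.
\end{itemize}
A \emph{product system} is an interpreted system in which, for every agent, $(r,n)$ and $(r',n')$ are related iff $n=n'$. Product systems satisfy all four conditions. Let $\Prod$ be the set of modal formulas valid in all product systems.

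\begin{lemma}\label{lem:adm}
Every logic $\LPLTLp(Ax)_\CS$, with or without negative introspection, is admissible for $\Prod$. For $Ax=\emptyset$ it is admissible for $\Sfour$, or for $\Sfive$ if negative introspection is included.
\end{lemma}
\begin{proof}
In each axiom take the term formed by the displayed operation, if there is one, as the output, and the other terms as inputs. Let $\preceq$ be the subterm order. For the introspection axioms, (\textsf{jnf}) and (\textsf{jnl}), the formula $\alpha^\K$ is a substitution instance of $\alpha^\circ$. In the other axioms the inputs occur only negatively. In all cases $\alpha^\circ$ belongs to the stated modal logic. \qed
\end{proof}

\section{Realization without connecting principles}

Let $\J_4$ be $\LPLTLp$ with the largest constant specification, temporal prefixes included. Let $\J_5$ be defined in the same way with negative introspection. The theorems of both logics are closed under substitution of terms for variables.

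\begin{lemma}[Lifting]\label{lem:lift}
Let $\lambda$ be a conjunction of formulas $[x_1]_i\psi_1,\dots,[x_n]_i\psi_n$, where $n\geq0$ and the $x_j$ are variables. In $\J_5$ some conjuncts may be negated. If $\vdash\lambda\to\phi$, then $\vdash\lambda\to[s]_i\phi$ for a term $s$ whose variables are among $x_1,\dots,x_n$.
\end{lemma}
\begin{proof}
By the distribution axioms, the formulas derivable from prefixed axioms by modus ponens alone are closed under the necessitation rules. So every theorem has such a derivation. By induction on it, using (\textsf{application}), every theorem $\psi$ has a variable-free term $u$ with $\vdash[u]_i\psi$. Apply this to the curried form of $\lambda\to\phi$. Then apply $u$ successively to the terms $!x_j$, or $?x_j$ for negated conjuncts. \qed
\end{proof}

The next proof combines a finite saturation argument with Artemov's provisional variables \cite{Art01}.

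\begin{theorem}[Realization]\label{thm:real}
Every theorem of $\Sfour$ has a normal realization provable in $\J_4$, and every theorem of $\Sfive$ has one provable in $\J_5$. Hence $\J_4$ and $\J_5$ are admissible counterparts of these logics. The same holds for the future fragments.
\end{theorem}
\begin{proof}
Let $\chi$ be a modal theorem. Choose a fresh atom $E_a$ for every occurrence $a$ of a subformula $\K_i\psi$ in $\chi$. The \emph{skeleton} of a subformula occurrence is obtained by replacing its maximal subformulas of this form by their atoms. Let $\beta$ be the skeleton of $\chi$, and let $\beta_a$ be the skeleton of the body $\psi$ of $a$. An \emph{$i$-condition} is a conjunction, without repetitions, of atoms $E_a$ where $a$ is a negative occurrence of $\K_i$. In the $\mathsf{S5}$ case these atoms may also be negated.

Put $\Theta_0:=\{E_a\to\beta_a\mid a\text{ is negative}\}$. Suppose that $o$ is a positive occurrence of $\K_i$, that $\lambda$ is an $i$-condition, and that $\lambda\to\beta_o$ is derivable in $\LTLp$ with the members of $\Theta_j$ as additional axioms. If $\lambda\to E_o$ is not in $\Theta_j$, add it to obtain $\Theta_{j+1}$. This process stops with a finite set $\Theta$.

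We claim that $\beta$ is derivable from $\Theta$. Let $\runs$ consist of all sequences of valuations on which $\Theta$ holds at all times. By completeness of $\LTLp$, a temporal formula is derivable from $\Theta$ iff it holds at all points of $\runs$. Let $pR_ip'$ mean that every $i$-condition true at $p$ is true at $p'$. This is a preorder, and an equivalence relation in the $\mathsf{S5}$ case. So $\chi$ is valid in the resulting structure. Moreover:
\begin{itemize}
\item If $a$ is a negative occurrence of $\K_i$, then $E_a\to\K_i\beta_a$ is valid, by the choice of $\Theta_0$.
\item If $o$ is a positive occurrence of $\K_i$, then $\K_i\beta_o\to E_o$ is valid. Indeed, suppose $\K_i\beta_o$ holds at $p$, and let $\lambda$ be the strongest $i$-condition true at $p$. Then $\lambda\to\beta_o$ is valid, and hence $\lambda\to E_o$ is in $\Theta$.
\end{itemize}
By induction, every positive subformula of $\chi$ implies its skeleton, and every negative one follows from its skeleton. Thus $\beta$ is valid, which proves the claim.

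Choose distinct variables $x_a$ for the negative occurrences, and further variables $y_1,y_2,\dots$ for the steps of the process. Let $t_o$ be the sum of the $y_j$ for which step $j$ concerns $o$, or a constant if there is no such step. Define a substitution $\sigma_0$ recursively by
\[
E_a\sigma_0:=[x_a]_i(\beta_a\sigma_0),\qquad E_o\sigma_0:=[t_o]_i(\beta_o\sigma_0),
\]
where $i$ is the agent of the occurrence. The members of $\Theta_0\sigma_0$ are instances of (\textsf{reflexivity}).

Suppose that the members of $\Theta_j\sigma_j$ are provable and that step $j+1$ adds $\lambda\to E_o$. Then $(\lambda\to\beta_o)\sigma_j$ is provable. Lemma~\ref{lem:lift} gives $\vdash\lambda\sigma_j\to[s]_i(\beta_o\sigma_j)$, where $s$ contains none of $y_1,y_2,\dots$. Obtain $\sigma_{j+1}$ from $\sigma_j$ by replacing $y_{j+1}$ by $s$ everywhere. By substitution and (\textsf{sum}), the members of $\Theta_{j+1}\sigma_{j+1}$ are provable. For the last substitution $\sigma$, the formula $\beta\sigma$ is a provable normal realization of $\chi$.

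Conversely, forgetful projections of theorems are modal theorems, by induction on derivations. Admissibility is Lemma~\ref{lem:adm}. No step of the proof requires past operators. \qed
\end{proof}

\section{Counting formulas}

Fix an agent and omit its index. For $m\geq2$ take atoms $C$ and $P_j$, $j\in\Z_m$, and put
\begin{align*}
\theta&:=(C\leftrightarrow\neg\nx C)\wedge\bigwedge_{j}(P_j\leftrightarrow\nx P_{j+1})\wedge\bigwedge_{j\neq0}\neg(P_0\wedge P_j),\\
\eta&:=\K\theta\wedge(\K C\vee\K\neg C).
\end{align*}
Thus $\theta$ describes a clock $C$ and a counter modulo $m$. The formula $\eta$ says that the agent knows how they work and sees the clock. The \emph{counting formulas modulo $m$} are:
\begin{align*}
\Fwd_m&:=\Box\eta\wedge\K P_0\to\Box(P_0\to\K P_0),\\
\Bwd_m&:=\Box\eta\wedge\Diamond\K P_0\wedge P_0\to\K P_0,\\
\Bwd'_m&:=\Box\K\sprev\top\to\Bwd_m,\\
\Syn_m&:=\K\sofar(\theta\wedge(\wprev\bot\to P_0))\wedge P_0\to\K P_0.
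\end{align*}
The first two belong to the future fragment.

\begin{lemma}\label{lem:count}
The logic $\Sfour(Ax^\circ)$ proves, for every $m\ge2$,
\begin{enumerate}
\item $\Fwd_m$, if $Ax$ contains \textup{($\nx$-\textsf{right})}, \textup{($\sprev$-\textsf{left})} or \textup{(\textsf{jnf})};
\item $\Bwd_m$, if $Ax$ contains \textup{($\nx$-\textsf{left})}, \textup{($\wprev$-\textsf{right})} or \textup{(\textsf{jnl})};
\item $\Bwd'_m$, if $Ax$ contains \textup{($\sprev$-\textsf{right})}.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\kappa:=\bigvee_j\K P_j$. Note that $\eta\wedge\kappa\wedge P_0\to\K P_0$ is provable.
\begin{enumerate}
\item It suffices to derive
\begin{equation}\label{eq:f}
\eta\wedge\nx\eta\wedge\K P_j\to\nx\K P_{j+1},
\end{equation}
since temporal induction then gives $\Box\eta\wedge\kappa\to\Box\kappa$. As $\eta\wedge\K P_j$ implies $\K\nx P_{j+1}$, this is immediate for ($\nx$-\textsf{right}). The case of ($\sprev$-\textsf{left}) reduces to it, because $\K\nx\phi$ implies successively $\nx\sprev\K\nx\phi$, $\nx\K\sprev\nx\phi$ and $\nx\K\phi$.

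For (\textsf{jnf}), assume the antecedent of \eqref{eq:f} and $\K C$; the case $\K\neg C$ is symmetric. Let $\psi:=C\wedge\theta\wedge P_j$ and $\phi:=\neg C\wedge\theta$. We have $\K\psi$ and $\nx\K\phi$, and so $\nx(\K\phi\Si\K\psi)$. The axiom and reflexivity yield $\nx\K(\phi\wedge(\phi\Si\psi))$. Now $\phi$ excludes $\psi$ and cannot hold at two consecutive times. Hence $\phi\wedge(\phi\Si\psi)$ implies $\sprev\psi$, and therefore $P_{j+1}$.

\item It suffices to derive
\begin{equation}\label{eq:b}
\eta\wedge\nx\eta\wedge\nx\K P_{j+1}\to\K P_j,
\end{equation}
since temporal induction then gives $\Box\eta\wedge\neg\kappa\to\Box\neg\kappa$. This is immediate for ($\nx$-\textsf{left}). The case of ($\wprev$-\textsf{right}) reduces to it, because $\nx\K\phi$ implies successively $\nx\K\wprev\nx\phi$, $\nx\wprev\K\nx\phi$ and $\K\nx\phi$.

For (\textsf{jnl}), assume the antecedent of \eqref{eq:b} and, by symmetry, $\K C$. Let $\phi:=C\wedge\theta$ and $\psi:=\neg C\wedge P_{j+1}$. We have $\K\phi$ and $\nx\K\psi$, so the axiom yields $\K(\phi\wedge(\phi\U\psi))$. As before, $\phi\wedge(\phi\U\psi)$ implies $\theta\wedge\nx\psi$, and therefore $P_j$.

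\item Under the assumption $\nx\K\sprev\top$, the argument for ($\wprev$-\textsf{right}) works with $\sprev$ in place of $\wprev$. \qed
\end{enumerate}
\end{proof}

\section{Unrealizability of the counting formulas}

In this section we prove the following theorem.

\begin{theorem}[Unrealizability]\label{thm:main}
Let $\J$ be admissible for $\Prod$. There is an integer $M\geq1$ such that, for every $m\ge2$ coprime to $M$, no realization of a counting formula modulo $m$ is provable in $\J$. This includes realizations that are not normal.
\end{theorem}

Let $N$ bound the number of subformulas of each scheme of $\J$, and put $V:=2\cdot2^{2^N}$. The Boolean $V\times V$ matrices form a finite monoid. So there is an even $M>0$ with $A^M=A^{2M}$ for every such matrix $A$. Consequently:
\begin{quote}
$(*)$ Let $\ell,\ell'\geq M$ be congruent modulo $M$. In a directed graph with at most $V$ vertices, every walk of length $\ell$ can be replaced by a walk of length $\ell'$ with the same endpoints.
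\end{quote}

Fix $m\geq2$ coprime to $M$, and fix a derivation in $\J$ whose last formula is a realization of a counting formula modulo $m$. We construct a structure in which all axioms of this derivation are valid and the last formula is not.

The idea is to divide time into cells. A term knows the length of most cells, and higher terms know more. The cells that a term forgets are placed where no formula of the derivation can locate them.

\subsection{The structure}

Let $\Sigma$ be the finite set of all subformulas of formulas in the derivation. Let $k$ bound the heights of their syntax trees, atoms having height $0$. Let $D$ be the number of terms that label an operator in $\Sigma$. For such a term $t$, let $\rk(t)$ be the number of such terms $s$ with $s\preceq t$. Then $1\le\rk(t)\le D$. Moreover, $s\preceq t$ implies $\rk(s)\le\rk(t)$, and the inequality is strict if $t\not\preceq s$. Put
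\[
b:=4k+3,\qquad Q:=b^{D+1},\qquad \rho_l:=1+2ml\quad(0\le l\le k).
\]
Let $\Lambda$ be the set of multiples of $M$ greater than $\max(M,2\rho_k+2m)$.

The runs are all functions $r:\{0,\dots,Q-1\}\to\Lambda$. For $0\le j\le Q$ let $T_r(j):=\sum_{a<j}r(a)$. We call the numbers $0,\dots,Q$ \emph{cells}. In the run $r$, a cell $c<Q$ occupies the times $[T_r(c),T_r(c+1))$, and the cell $Q$ occupies $[T_r(Q),\infty)$. A point $(r,n)$ in cell $c$ has the \emph{address} $(c,n-T_r(c))$.

For $0\le d\le D+1$, divide the cells $0,\dots,Q-1$ into consecutive \emph{$d$-blocks} of $b^d$ cells each. The middle cell of a $d$-block is a \emph{$d$-centre}. A cell is \emph{$d$-free for $c$} if it is the centre of a $d$-block that does not contain $c$.

\begin{definition}
We write $(r,n)\sim_d(r',n')$ if the two points have the same address $(c,u)$, and $r$ and $r'$ differ only at cells that are $d$-free for $c$.
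\end{definition}

Each $\sim_d$ is an equivalence relation, and it preserves the length of the current cell. Since $b$ is odd, every $(d+1)$-centre is a $d$-centre. Hence a cell that is $(d+1)$-free for $c$ is also $d$-free for $c$, and ${\sim_{d+1}}\subseteq{\sim_d}$.

For every agent $i$, interpret $[t]_i$ by $\sim_{\rk(t)}$. Choose the \emph{anchor} $g:=0$ if the counting formula is $\Fwd_m$ or $\Syn_m$, and $g:=Q$ otherwise. Let
\[
(r,n)\vDash C\ \text{ iff }\ n\text{ is even},\qquad (r,n)\vDash P_j\ \text{ iff }\ n-T_r(g)\equiv j\pmod m.
\]
All other atoms are false.

\begin{lemma}\label{lem:false}
The last formula of the derivation is not valid in this structure.
\end{lemma}
\begin{proof}
The formula $\theta$ is valid. All finite cells have even length, so the address of a point determines the truth value of $C$. Thus the realization of $\eta$ is valid, whichever terms it uses. Likewise every $[t]P_0$ holds at the address $(g,0)$, and every $[t]\sprev\top$ holds at all positive times. If $g=0$, then $\wprev\bot\to P_0$ is valid.

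There are $b\ge3$ many $D$-blocks. Choose a point $p=(r,n)$ in the second one at which $P_0$ holds. Lengthen by $M$ the centre of the first $D$-block if $g=0$, and the centre of the last $D$-block if $g=Q$. Keeping the address, we obtain a point $p'\sim_Dp$. Since $m\nmid M$, the atom $P_0$ is false at $p'$. So every $[t]P_0$ is false at $p$. It follows that a realization of $\Fwd_m$ fails at $(r,0)$, and realizations of the other three formulas fail at $p$. \qed
\end{proof}

\subsection{Definable sets of points}

Let $\{0,Q\}\subseteq F\subseteq\{0,\dots,Q\}$ and $1\le\rho\le\rho_k$. For a point $(r,n)$ put $\delta_j:=n-T_r(j)$. Its \emph{$(F,\rho)$-profile} consists of
\begin{itemize}
\item the \emph{position vector} $\big(\max(-\rho,\min(\rho,\delta_j))\big)_{j\in F}$, and
\item the \emph{residue vector} $(\delta_j\bmod2m)_{j\in F}\in\Z_{2m}^F$.
\end{itemize}
A \emph{segment} of $F$ is a set of cells $\{j,\dots,j'-1\}$, where $j<j'$ are consecutive elements of $F$.

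Fix a cell $c$. For a cell $a\ne c$ with $a<Q$, let $v_a\in\Z_{2m}^F$ be the characteristic vector of
\[
\{j\in F\mid j\le a\}\ \text{ if }a<c,\qquad \{j\in F\mid j>a\}\ \text{ if }a>c.
\]
Thus $v_a$ depends only on the segment of $a$ and on the side of $c$ on which $a$ lies. Let $H_d(c)$ be the subgroup of $\Z_{2m}^F$ generated by the vectors $2v_a$ with $a$ being $d$-free for $c$.

\begin{lemma}\label{lem:coset}
Let $p$ be a point in cell $c$. All points in the $\sim_d$-class of $p$ have the same position vector, and their residue vectors form a coset of $H_d(c)$.
\end{lemma}
\begin{proof}
Cells are longer than $\rho$, so the position vector depends only on the address and on the length of the current cell. Changing the length of a cell $a\neq c$ by $\Delta$ changes the residue vector by $\Delta v_a$ if $a<c$, and by $-\Delta v_a$ if $a>c$. Every possible $\Delta$ is even. Conversely, all non-negative multiples of $M$ are possible, and they cover the even residues modulo $2m$ because $\gcd(M,2m)=2$. \qed
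\end{proof}

Define $F_0:=\{0,Q\}$ and
\[
F_{l+1}:=\{\,j\in\{0,\dots,Q\}\ :\ b^d\mid j\text{ and }|j-j'|\le2b^d\text{ for some }d\le D,\ j'\in F_l\,\}.
\]
Taking $d=0$ shows that $F_l\subseteq F_{l+1}$.

\begin{lemma}\label{lem:profile}
Let $l\le k$. The truth value of a formula in $\Sigma$ of height at most $l$ depends only on the $(F_l,\rho_l)$-profile of the point.
\end{lemma}
\begin{proof}
We proceed by induction on $l$. Atoms and Boolean connectives are clear. Suppose that $\phi$ and $\psi$ depend only on the $(F,\rho)$-profile, where $F=F_l$, $\rho=\rho_l$ and $l<k$.
\begin{itemize}
\item $\nx\phi$ and $\wprev\phi$.

The $(F,\rho+1)$-profile of a point determines whether the time is $0$, and it determines the $(F,\rho)$-profiles of the neighbouring points.

\item $\phi\U\psi$ and $\phi\Si\psi$.

Call a point \emph{remote} if $|\delta_j|\ge\rho$ for all $j\in F$. The remote points of a run form one interval in each segment, of length at least $2m$, and one infinite interval in cell $Q$. On such an interval the position vector is constant. The residue vector increases by $(1,\dots,1)$ at every step, so on the interval the profile has period $2m$.

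The sequence of position vectors, with repetitions omitted, is the same in all runs. The differences $\delta_j-\delta_{j'}$ are constant along a run. Hence the profile of one point determines the profiles of all non-remote points of its run, and those of the endpoints of all remote intervals.

List the $(F,\rho)$-profiles of $(r,n),(r,n+1),\dots$ in order of first appearance. By the above, this list is determined by the profile of $(r,n)$ together with, if $(r,n)$ is remote, the minimum of $2m$ and its distance to the end of its interval. So it is determined by the $(F,\rho+2m)$-profile. Now $\phi\U\psi$ holds iff some profile in the list satisfies $\psi\vee\neg\phi$ and the first such profile satisfies $\psi$. For $\Si$, read the run backwards.

\item $[t]_i\phi$.

Let $d=\rk(t)$, and let $c$ be the current cell. By Lemma~\ref{lem:coset}, the truth value is determined by the $(F,\rho)$-profile and by $H_d(c)$. This group is determined once we know, for each segment $I$, whether $I$ contains a $d$-free cell to the left of $c$, and whether it contains one to the right of $c$.

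If $I$ contains no $d$-centre, both answers are negative. Otherwise, let $j^+$ be the cell just after the $d$-block of the first $d$-centre in $I$. Let $j^-$ be the first cell of the $d$-block of the last $d$-centre in $I$. The two conditions are equivalent to $c\ge j^+$ and $c<j^-$, respectively. Both $j^+$ and $j^-$ are multiples of $b^d$ within $2b^d$ of one of the two elements of $F$ that bound $I$. So they belong to $F_{l+1}$. Since $c\geq j$ iff $\delta_j\ge0$, the $(F_{l+1},\rho)$-profile decides both conditions. \qed
\end{itemize}
\end{proof}

\begin{lemma}\label{lem:gap}
If $d\le D$ and $a$ is a $(d+1)$-centre, then the $d$-centres $a-b^d$, $a$ and $a+b^d$ lie in one segment of $F_k$.
\end{lemma}
\begin{proof}
We first show that every element of $F_l$ is within $2lb^d$ of a multiple of $b^{d+1}$. This is clear for $l=0$. Let $j\in F_{l+1}$ be witnessed by the exponent $e$. If $e>d$, then $j$ is itself a multiple of $b^{d+1}$. If $e\le d$, then $j$ is within $2b^d$ of an element of $F_l$, and the induction hypothesis applies.

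Now let $B$ be the first cell of the $(d+1)$-block of $a$. Then $a=B+(2k+1)b^d+(b^d-1)/2$. Any $j$ with $a-b^d<j\le a+b^d$ satisfies
\[
B+2kb^d<j<B+b^{d+1}-2kb^d,
\]
and hence $j\notin F_k$. \qed
\end{proof}

\begin{lemma}\label{lem:blind}
Let $d\le D$, and let $[s]_i\phi\in\Sigma$ with $\rk(s)\le d$. Let $r$ and $r'$ differ only at $(d+1)$-centres. Let $p$ and $p'$ be points of $r$ and $r'$ with addresses $(c,u)$ and $(c,u')$. Assume that $u\equiv u'\pmod2$ if $c$ is a $(d+1)$-centre, and that $u=u'$ otherwise. Then $[s]_i\phi$ has the same truth value at $p$ and at $p'$.
\end{lemma}
\begin{proof}
We use $(F_k,\rho_k)$-profiles. We have $H_d(c)\subseteq H_{\rk(s)}(c)$. By Lemmas~\ref{lem:coset} and~\ref{lem:profile}, it suffices to show that the position vectors of $p$ and $p'$ agree and that their residue vectors differ by an element of $H_d(c)$.

If $c$ is not a $(d+1)$-centre, the two points have the same address and the same current cell length. If it is, then $c,c+1\notin F_k$ by Lemma~\ref{lem:gap}, so the position vector is $\rho_k$ at the coordinates $j\leq c$ and $-\rho_k$ at the others. In both cases the position vectors agree.

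Each $(d+1)$-centre $a<c$ contributes an even multiple of $v_a$ to the difference of the residue vectors. The $d$-block of $a-b^d$ lies entirely to the left of $a$, so $a-b^d$ is $d$-free for $c$. By Lemma~\ref{lem:gap} we have $v_a=v_{a-b^d}$. So this contribution lies in $H_d(c)$. For $a>c$ use $a+b^d$.

Finally, suppose that $c$ is itself a $(d+1)$-centre. It contributes $u'-u$ to the coordinates $j\le c$, and $u'-u-r'(c)+r(c)$ to the coordinates $j>c$. Both numbers are even. By Lemma~\ref{lem:gap}, these two sets of coordinates have the characteristic vectors $v_{c-b^d}$ and $v_{c+b^d}$. Both cells $c\pm b^d$ are $d$-free for $c$, so this contribution also lies in $H_d(c)$. \qed
\end{proof}

\subsection{Validity of the axioms}

Fix a justification axiom $\alpha\sigma\in\Sigma$. We shall rearrange the structure into a product system that looks the same to the subformulas of $\alpha$. The construction uses the technique of quasimodels; cf.~\cite{GKWZ03}.

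The \emph{type} of a point is the set of subformulas $\beta$ of $\alpha$ such that $\beta\sigma$ holds there. There are at most $2^N$ types, however large $\sigma$ is. A set $S$ of types of points is
\begin{itemize}
\item \emph{uniform} if all its members contain the same input subformulas;
\item \emph{saturated} if, whenever a member of $S$ omits an output subformula $[z]_i\gamma$, some member of $S$ omits $\gamma$.
\end{itemize}
A sequence $w=(w(n))_{n\in\N}$ of types of points is \emph{coherent} if membership in $w(n)$ obeys the truth conditions for the temporal subformulas of $\alpha$.

\begin{lemma}\label{lem:quasi}
Let $W$ be a set of coherent sequences such that $\{w(n)\mid w\in W\}$ is uniform and saturated for every $n$. Then $\alpha\in w(n)$ for all $w\in W$ and all $n$.
\end{lemma}
\begin{proof}
Consider the product system with set of runs $W$. Let an atom $P$ of $\alpha$ hold at $(w,n)$ iff $P\in w(n)$, and let $E_\beta$ hold there iff $\beta\in w(n)$. We show by induction on subformula occurrences $\beta$ of $\alpha$ that
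\begin{align*}
(w,n)\vDash\beta^\K\ &\text{ implies }\ \beta\in w(n),&&\text{if $\beta$ is positive},\\
\beta\in w(n)\ &\text{ implies }\ (w,n)\vDash\beta^\K,&&\text{if $\beta$ is negative}.
\end{align*}
The atomic and Boolean cases are clear. The temporal cases follow from coherence and monotonicity.

Let $\beta=[x]_i\gamma$ be an input subformula. If $\beta^\K$ holds at $(w,n)$, then so does $E_\beta$, and $\beta\in w(n)$. Conversely, let $\beta$ be negative and $\beta\in w(n)$. By uniformity, $\beta\in w'(n)$ for all $w'\in W$. The relations $\sim_d$ are reflexive, so $\gamma\in w'(n)$. By the induction hypothesis $\gamma^\K\wedge E_\beta$ holds at all points $(w',n)$, as required.

Let $\beta=[z]_i\gamma$ be an output subformula. It is positive. If $\beta\notin w(n)$, then by saturation $\gamma\notin w'(n)$ for some $w'\in W$. By the induction hypothesis $\gamma^\K$ fails at $(w',n)$, so $\beta^\K$ fails at $(w,n)$.

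The lemma follows because $\alpha^\K\in\Prod$. \qed
\end{proof}

\begin{lemma}\label{lem:valid}
The axiom $\alpha\sigma$ is valid in the structure.
\end{lemma}
\begin{proof}
Let $d$ be the largest rank of a term substituted for an input, or $0$ if there is no input.

Suppose first that $\alpha$ contains no temporal operator. The terms substituted for outputs have rank at least $d$. So the set of types of any $\sim_d$-class is uniform and saturated. Apply Lemma~\ref{lem:quasi} to the constant sequences of these types.

Now suppose that $\alpha$ contains a temporal operator. By non-circularity, the terms substituted for outputs have rank at least $d+1$. So the set of types of any union of $\sim_{d+1}$-classes is saturated. Fix a run $r$, and let $\runs_0$ be the set of runs that differ from $r$ only at $(d+1)$-centres.

Call a pair of types a \emph{step} if they are the types of two consecutive points of some run. Write $S\rightsquigarrow S'$ if every type in $S$ has a step to a type in $S'$, and every type in $S'$ has a step from a type in $S$. This relation and saturation are both preserved by unions. For every time $n$ we define a set $S_n$ of types. Let $(c,u)$ be the address of $(r,n)$.

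\begin{itemize}
\item Suppose that $c$ is not a $(d+1)$-centre. Let $S_n$ be the set of types of the points with address $(c,u)$ in runs of $\runs_0$. These points form a union of $\sim_{d+1}$-classes, so $S_n$ is saturated. It is uniform by Lemma~\ref{lem:blind}.

\item Suppose that $c$ is a $(d+1)$-centre. For $\ell\in\Lambda$ and $v<\ell$, let $S^\ell_v$ be the set of types of the points with address $(c,v)$ in runs $r'\in\runs_0$ with $r'(c)=\ell$. These points again form a union of $\sim_{d+1}$-classes. So $S^\ell_v$ is saturated, and clearly $S^\ell_v\rightsquigarrow S^\ell_{v+1}$ if $v+1<\ell$.

For fixed $\ell$, consider the graph whose vertices are the pairs $(S^\ell_v,v\bmod2)$, with an edge from the pair for $v$ to the pair for $v+1$. It has at most $V$ vertices, and the pairs in their given order form a walk of length $\ell-1$. By $(*)$ there is a walk of length $r(c)-1$ with the same endpoints. Fix one for each $c$ and $\ell$, keeping the original walk if $\ell=r(c)$. Edges change the parity, so this walk has the form $(\tilde S^\ell_v,v\bmod2)_{v<r(c)}$. Put
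\[
S_n:=\bigcup_{\ell\in\Lambda}\tilde S^\ell_u .
\]
This set is saturated. Its members are types of points in cell $c$ of runs in $\runs_0$, at offsets of the same parity as $u$. So it is uniform by Lemma~\ref{lem:blind}.
\end{itemize}

In both cases the type of $(r,n)$ belongs to $S_n$, and $S_n\rightsquigarrow S_{n+1}$ inside a cell. At the first time of a cell, $S_n$ is the set of types of the first points of this cell in all runs of $\runs_0$, because the walks keep their endpoints. The same holds for the last time of a finite cell. Hence $S_n\rightsquigarrow S_{n+1}$ for all $n$, and $S_0$ consists of types of points at time $0$.

Let $W$ be the set of sequences $w$ with the following properties: $w(n)\in S_n$ for all $n$; consecutive types form steps; and from time $T_r(Q)$ on, $w$ lists the types along cell $Q$ of some run in $\runs_0$.

Every $w\in W$ is coherent. The conditions for $\nx$ and $\wprev$ are local. The condition for $\Si$ follows by induction from time $0$. The condition for $\U$ holds from time $T_r(Q)$ on, and it follows for earlier times by backward induction.

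Moreover, every type in $S_n$ equals $w(n)$ for some $w\in W$. If $n<T_r(Q)$, use $\rightsquigarrow$ to go back to time $0$ and forward to time $T_r(Q)$, and then follow a run that realizes the type reached. If $n\ge T_r(Q)$, take cell $Q$ of a run that realizes the type and extend backwards.

Thus Lemma~\ref{lem:quasi} applies, and $\alpha$ belongs to the type of $(r,n)$ for every $n$. Since $r$ was arbitrary, $\alpha\sigma$ is valid. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
The temporal axioms of the derivation are valid in the structure. By Lemma~\ref{lem:valid}, so are all justification axioms in $\Sigma$. Modus ponens preserves validity, as does prefixing by $\nx,\wprev,\Box,\sofar$ or $[t]_i$. This covers the necessitation rules and the constant specification. Hence the last formula of the derivation is valid, contradicting Lemma~\ref{lem:false}. \qed
\end{proof}

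\begin{remark}
In this structure every term is an $\mathsf{S5}$ operator. Thus the failure of realization does not come from a lack of logical omniscience. It persists if every single justification is closed under logical consequence and both forms of introspection.
\end{remark}

\section{No forgetting and no learning}

\begin{theorem}\label{thm:interval}
Suppose that $Ax$ contains a step principle and that
\[
\Sfour(Ax^\circ)\subseteq\Lo\subseteq\Prod .
\]
Then $\Lo$ has no admissible counterpart.
\end{theorem}
\begin{proof}
A logic admissible for $\Lo$ is admissible for $\Prod$. By Lemma~\ref{lem:count}, $\Lo$ contains a counting formula modulo every $m\geq2$. Apply Theorem~\ref{thm:main} with $m=M+1$. \qed
\end{proof}

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Let $h\ge1$. Let $\mathcal C$ be the class of interpreted systems defined by a subset of the conditions no forgetting, no learning, synchrony and unique initial state.
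\begin{enumerate}
\item The set of future modal formulas valid in $\mathcal C$ has an admissible counterpart iff the subset contains neither no forgetting nor no learning.
\item The set of all modal formulas valid in $\mathcal C$, past operators included, has no admissible counterpart if the subset contains no forgetting, no learning or synchrony.
\end{enumerate}
\end{theorem}
\begin{proof}
Halpern, van der Meyden and Vardi \cite[Theorem 3.1]{HMV04} show that the future fragment of $\Sfive$ is sound and complete for each of the four classes defined by synchrony, unique initial state, both, or neither. For these classes Theorem~\ref{thm:real} gives an admissible counterpart.

For the negative statements, note that $\mathcal C$ contains all product systems, so its logic is contained in $\Prod$. By Theorem~\ref{thm:main} it suffices to find a valid counting formula modulo every $m$.

The truth of $\K\phi\Si\K\psi$ depends only on the sequence of past and present local states with repetitions omitted. Hence the projection of (\textsf{jnf}) is valid under no forgetting. By Lemma~\ref{lem:count}, so is the future formula $\Fwd_m$. In the same way the projection of (\textsf{jnl}), and hence the future formula $\Bwd_m$, is valid under no learning.

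Finally, if $\sofar(\theta\wedge(\wprev\bot\to P_0))$ holds at a point $(r,n)$, then $P_0$ holds there iff $m\mid n$. So $\Syn_m$ is valid under synchrony. \qed
\end{proof}

In particular, (\textsf{jnf}) and (\textsf{jnl}) do not capture no forgetting and no learning in the sense of realization, and no admissible replacement for them does.

\section{Connecting principles}

Theorem~\ref{thm:interval} does not apply to logics that contain only box principles. These include the two basic systems for which internalization is established in \cite{Gha18}. We show that they do not yield a realization theorem either.

\begin{theorem}\label{thm:all}
Let $Ax$ be any set of the thirteen connecting principles, and let $\CS$ be a plain constant specification. Then some theorem of $\Sfour(Ax^\circ)$ has no realization provable in $\LPLTLp(Ax)_\CS$. If $Ax$ contains a step principle or \textup{($\sofar$-\textsf{generalize})}, this holds for every constant specification.
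\end{theorem}
\begin{proof}
We distinguish three cases.
\begin{enumerate}
\item $Ax$ contains a step principle. Apply Lemmas~\ref{lem:adm} and~\ref{lem:count} and Theorem~\ref{thm:main}.

\item $Ax$ consists of box principles and contains ($\sofar$-\textsf{generalize}). Write $\hat\K$ for $\neg\K\neg$, and for atoms $A,B$ let
\[
\chi:=\sofar\big(\K(A\to\hat\K\once B)\wedge\K(B\to\hat\K\once A)\wedge(\K\neg A\vee\K\neg B)\big)\to\neg A .
\]
The dual form of the projected principle is $\hat\K\once\phi\to\once\hat\K\phi$. Using this and transitivity, the antecedent of $\chi$ implies
\[
\sofar\big((\hat\K A\to\once\hat\K B)\wedge(\hat\K B\to\once\hat\K A)\wedge\neg(\hat\K A\wedge\hat\K B)\big).
\]
So, up to the present, there is no first time at which $\hat\K A\vee\hat\K B$ holds. By temporal reasoning we get $\neg\hat\K A$, and hence $\neg A$. Thus $\chi$ is a theorem.

Consider a structure with one run. Put $n\approx_dn'$ iff $n=n'$, or $n,n'\ge2d$ and $n\equiv n'\pmod2$. Interpret $[t]_i$ by $\approx_d$, where $d$ is the height of the term $t$. These equivalence relations decrease with $d$, so the axioms of $\LPLTLp$, ($\nx$-\textsf{access}) and ($\wprev$-\textsf{access}) are valid.

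If $n\approx_{d+1}n'$, then $[0,n]$ and $[0,n']$ meet the same $\approx_d$-classes, and so do $[n,\infty)$ and $[n',\infty)$. This gives both generalization principles. It also gives ($\Box$-\textsf{access}): if $n\le y\approx_{d+1}y'$, then some $n'\le y'$ satisfies $n'\approx_dn$. The case of ($\sofar$-\textsf{access}) is symmetric. Hence all theorems are valid under every valuation.

Given a realization of $\chi$, let $D$ bound the heights of its terms. Let $A$ hold exactly at the even times $n\ge2D$, and $B$ exactly at the odd times $n\geq 2D$. Every $\approx_d$ preserves parity, and $n\approx_dn+2$ for $n\ge2D$ and $d\le D$. So the realized antecedent is valid, and the realization fails at time $2D$.

\item $Ax$ consists of box principles other than ($\sofar$-\textsf{generalize}). Evaluate formulas on one run in the following auxiliary way: $[t]_i\phi$ is true at time $0$, and at a positive time it has the truth value of $\phi$. Let $G$ be the set of formulas true at all positive times.

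By inspection, $G$ contains all axioms. It is closed under modus ponens and under prefixing by $\Box$ or $[t]_i$. If $\Box\phi\in G$, then $\phi,\nx\phi\in G$. If $\sofar\phi\in G$, then $\phi,\wprev\phi\in G$.

Now evaluate formulas in a second way: $[t]_i\phi$ holds at time $n$ iff $\phi\in G$ and $\phi$ holds at time $n$. By the closure properties of $G$, all axioms and all members of a plain constant specification hold at all times. Hence so do all theorems. But $\sofar\neg[s]\bot\notin G$ for every $s$. So no realization of the modal theorem $\K\sofar\neg\K\bot$ is provable. \qed
\end{enumerate}
\end{proof}

The third case, with $Ax=\emptyset$, shows that the temporal prefixes in Theorem~\ref{thm:real} cannot be omitted.

\begin{remark}
Theorem~\ref{thm:all} concerns the given systems. We have not determined in general whether a modal logic with box principles only has some other admissible counterpart. For no forgetting and no learning, Theorem~\ref{thm:dichotomy} shows that any counterpart with finitely many sound schemes must obtain some justification from itself through a temporal axiom. Terms defined by recursion on time are natural candidates for this.
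\end{remark}

\end{document}
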